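# Short Proofs for Bounds on the Effect of Policies under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments and outcomes share hidden causes, data may determine the value of a policy only up to an interval. Bellot and Chiappa (2024) gave an algorithm that reads such an interval from a causal diagram, together with a doubly robust estimator of its endpoints. We give short, self-contained proofs for the two guarantees. (1) Soundness follows from one $d$-separation and one pointwise inequality: the weighted outcome is a single term of a nonnegative sum whose mean is at most the policy value. The published soundness claim is false as printed, already for a chain of three variables. We prove a corrected form for every diagram and policy, and recover the published bounds under the non-descendant condition that their derivation uses tacitly. (2) The error rate of the estimator follows in full from one cancellation, without assuming that the nuisance estimates are consistent.

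## 1 Introduction

Decisions in medicine and public policy often have to be assessed from records in which the reasons for past treatment are partly unknown. The effect of a new policy is then rarely identifiable, but it can be bounded. Robins [9] and Manski [6] gave the first such bounds for atomic interventions. Balke and Pearl [1] and Finkelstein and Shpitser [5], among others, showed how a causal diagram sharpens them.

Bellot and Chiappa [2] treat stochastic and conditional policies with continuous outcomes and covariates. Their main result has two parts: their bounding algorithm is sound [2, Prop. 5], and its output can be estimated with a second-order bias [2, Prop. 8]. The first proof uses the $\sigma$-calculus and a lemma on separators, carries an integral formula through each loop of the algorithm, and derives each endpoint separately. The second combines several auxiliary identities with a lemma on empirical processes. We know of no other proof for this algorithm.

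This paper proves both parts directly. The only non-elementary input is the fact that $d$-separation implies conditional independence. The error rate is obtained at full strength, with one hypothesis removed (Prop. 3). The soundness claim cannot be proved verbatim, as Examples 1 and 2 show. In its place we prove that the algorithm's sets always give valid bounds when one probability is evaluated under intervention, and that under the omitted condition these are exactly the published bounds (Prop. 2).

**Preliminaries.** Bold letters denote sets of variables. A structural causal model (SCM) computes each observed variable in $\mathbf V$, without cycles, from its parents and some mutually independent exogenous variables. Its diagram $\mathcal G$ has a bidirected edge wherever an exogenous variable is shared. The graphs $\mathcal G_{\overline{\mathbf S}}$ and $\mathcal G_{\underline{\mathbf S}}$ omit the edges into and out of $\mathbf S$, respectively. The set of ancestors $An(\mathbf S)$ includes $\mathbf S$.

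A walk, which may repeat vertices, is *open* given $\mathbf N$ if its colliders lie in $\mathbf N$ and its other interior vertices do not. Two sets are $d$-separated by $\mathbf N$ exactly when no open walk joins them [12, Sec. 2.1]. They are then conditionally independent given $\mathbf N$ in every SCM with that diagram [7, Ch. 1]. We write $\|\cdot\|$ for the $L_2(P)$ norm and set $0/0=0$.

## 2 Partial Identification of Policy Effects

Let the discrete treatments $\mathbf X$, the covariates $\mathbf C=\bigcup_X\mathbf C_X$ and the outcome $Y\in[0,1]$ be disjoint. A policy $\pi$ replaces the equation of each $X\in\mathbf X$ by a fresh draw from $\pi_X(\cdot\mid\mathbf C_X)$. The resulting model has an acyclic diagram $\mathcal G_\pi$ and a distribution $P_\pi$. The target is $\mathbb E_{P_\pi}[Y]$. For $\mathbf S\subseteq\mathbf X$, write $\bar\pi_{\mathbf S}(\mathbf s\mid\mathbf c)=\prod_{X\in\mathbf S}\pi_X(x\mid\mathbf c_X)$. Arguments are omitted when they are the observed variables.

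**Algorithm 1** (Bellot and Chiappa [2]). Let $\mathbf K=\mathbf V\setminus(\mathbf X\cup\mathbf C\cup Y)$, and let $\mathbf R=\mathbf X\cap An(Y)$ in $\mathcal G_\pi$. Start from $\mathbf T=\mathbf W=\mathbf Z=\varnothing$.

1. For each $X\in\mathbf R$ in turn, put $\mathbf S=\mathbf R\setminus(\mathbf T\cup X)$, and put $\mathbf W_X=An(\mathbf C\cup Y)\cap\mathbf K$ in $\mathcal G_{\overline{\mathbf S}\underline X}$. If $(Y\perp\!\!\!\perp_d X\mid\mathbf C,\mathbf S,\mathbf W,\mathbf W_X)$ in that graph, *accept* $X$: add $X$ to $\mathbf T$ and $\mathbf W_X$ to $\mathbf W$.
2. Put $\mathbf U=\mathbf R\setminus\mathbf T$. For each $V\in\mathbf K$ in turn, add $V$ to $\mathbf Z$ if $(Y\perp\!\!\!\perp_d V\mid\mathbf W\setminus V,\mathbf Z,\mathbf T,\mathbf C)$ in $\mathcal G_{\overline{\mathbf U}}$.
3. Put $\mathbf L=\mathbf C\cup(\mathbf W\setminus\mathbf Z)$. Return $(\max_{\mathbf z}\psi^\ell_{\mathbf z},\ \min_{\mathbf z}\psi^u_{\mathbf z})$, where

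$$
\gamma=\frac{\bar\pi_{\mathbf R}\,\mathbb 1\{\mathbf Z=\mathbf z\}}{P(\mathbf T,\mathbf Z\mid\mathbf L)},\qquad
\psi^\ell_{\mathbf z}=\mathbb E[Y\gamma],\qquad
\psi^u_{\mathbf z}=1-\mathbb E[(1-Y)\gamma].
$$

As the formula requires, $\mathbf Z$ is discrete. The updates of $\mathbf S$ and $\mathbf T$ follow the worked run in [2, Example 5]; see Appendix A.1.

Proposition 5 of [2] asserts that the returned interval always contains $\mathbb E_{P_\pi}[Y]$. Two examples show that a hypothesis is missing.

**Example 1** (A mediator). Take $X\to W\to Y$. Let $X$ be a fair bit, let $W$ be $X$ flipped with probability $1/4$, and let $Y=W$. The policy sets $X=1$. The algorithm finds $\mathbf T=\{X\}$, $\mathbf L=\{W\}$ and $\mathbf Z=\varnothing$. Since $\mathbb E[\gamma\mid W]=1$, both bounds equal $\mathbb E[Y]=1/2$. The true value is $3/4$.

**Example 2** (A treatment downstream of a confounded one). Take $X_1\to X_2\to Y$, $X_1\to Y$ and $X_1\leftrightarrow Y$. For a fair bit $\varepsilon$, let $X_1=\varepsilon$, let $X_2$ be $X_1$ flipped with probability $1/4$, and let $Y=\varepsilon X_1X_2$. The policy sets $X_1=X_2=1$. Only $X_2$ is accepted, so $\gamma=2\cdot\mathbb 1\{X_1=X_2=1\}$. The lower bound is $3/4$, while the true value is $1/2$.

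## 3 A Graphical Criterion for Soundness

All the tests made by the algorithm can be summarized in one separation statement.

**Proposition 1** (Separation). *For every diagram and policy, the sets found by Alg. 1 satisfy $(Y\perp\!\!\!\perp_d\mathbf T\cup\mathbf Z\mid\mathbf L)$ in $\mathcal G_{\underline{\mathbf R}}$.*

To use it, we follow Richardson and Robins [8]. Fix a value $\mathbf r=(\mathbf t,\mathbf u)$ of $\mathbf R=(\mathbf T,\mathbf U)$. Keep every structural equation, including those of the treatments, but substitute $\mathbf r$ wherever members of $\mathbf R$ occur as arguments. Call the solution $\mathbf V^{\mathbf r}$. This is an SCM with diagram $\mathcal G_{\underline{\mathbf R}}$. Induction along the causal order gives

$$
\mathbf V^{\mathbf r}=\mathbf V\quad\text{on the event }\{\mathbf R=\mathbf r\}.\tag{1}
$$

For fixed $\mathbf z$, define

$$
q_{\mathbf r}(\mathbf l)=P(\mathbf T^{\mathbf r}=\mathbf t,\ \mathbf Z^{\mathbf r}=\mathbf z\mid\mathbf L^{\mathbf r}=\mathbf l),\qquad
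\gamma^*=\frac{\bar\pi_{\mathbf R}\,\mathbb 1\{\mathbf Z=\mathbf z\}}{q_{\mathbf R}(\mathbf L)}.
$$

Thus $\gamma^*$ is $\gamma$ with its denominator computed in the substituted model.

**Proposition 2** (Soundness).

*(a) For every SCM, policy and $\mathbf z$,*

$$
\mathbb E[Y\gamma^*]\ \le\ \mathbb E_{P_\pi}[Y]\ \le\ 1-\mathbb E[(1-Y)\gamma^*].
$$

*Hence $\max_{\mathbf z}\psi^\ell_{\mathbf z}\le\mathbb E_{P_\pi}[Y]\le\min_{\mathbf z}\psi^u_{\mathbf z}$ whenever $\gamma\le\gamma^*$ almost surely for each $\mathbf z$.*

*(b) We have $\gamma=\gamma^*$, so that Alg. 1 is sound, if in $\mathcal G$*

$$
\mathbf R\cap An(\mathbf L)=\varnothing\qquad\text{and}\qquad\mathbf U\cap An(\mathbf T\cup\mathbf Z)=\varnothing.\tag{2}
$$

Part (a) needs no positivity assumption, and it allows the policy to respond to covariates affected by earlier treatments. If $\mathbf T=\mathbf Z=\varnothing$, both denominators equal one, and it gives the natural policy bounds of [2, Prop. 2] for the treatments $\mathbf R$ without condition (2).

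**Remark** (Relation to the published claim). The proof in [2] uses the observational law of $\mathbf C$ for its law under the policy. It also reads separations in intervened graphs as statements about the factual $\mathbf C,\mathbf W,\mathbf T,\mathbf Z$. These steps presuppose that the variables conditioned on are unaffected by the intervention in force, which is what (2) records. Neither half of (2) can be dropped: Example 1 violates only the first, and Example 2 only the second. We do not claim that (2) is necessary in each individual diagram. When it fails, (a) remains valid, but $q_{\mathbf r}$ need not be identifiable.

## 4 Estimation of the Bounds

This section is purely statistical and does not use (2). Fix $\mathbf z$ and write $\mathbf B=(\mathbf T,\mathbf Z,\mathbf L)$. For the lower bound, the nuisances of [2] are

$$
\gamma_1=\frac{\bar\pi_{\mathbf T}\,\mathbb 1\{\mathbf Z=\mathbf z\}}{P(\mathbf T,\mathbf Z\mid\mathbf L)},\qquad
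\gamma_2=\bar\pi_{\mathbf U}\gamma_1=\gamma,\qquad
\mu_2=\mathbb E[Y\mid\mathbf U,\mathbf B],
$$

$$
\tilde\mu_1=\bar\pi_{\mathbf U}\mu_2,\qquad
\mu_1=\mathbb E[\tilde\mu_1\mid\mathbf B],\qquad
\mu_0=\sum_{\mathbf t}\bar\pi_{\mathbf T}(\mathbf t\mid\mathbf C)\,\mu_1(\mathbf t,\mathbf z,\mathbf L).
$$

As the definition of $\mu_0$ requires, $P(\mathbf t,\mathbf z\mid\mathbf L)>0$ almost surely on $\{\bar\pi_{\mathbf T}(\mathbf t\mid\mathbf C)>0\}$.

**Definition 1** (DML estimator [2, Def. 5]). Split $n$ independent observations evenly into a fixed number $J$ of folds. For each fold $k$, use the other folds to fit functions $\hat\gamma_1,\hat\mu_1$ of $\mathbf B$ and $\hat\gamma_2,\hat\mu_2$ of $(\mathbf U,\mathbf B)$. Obtain $\hat{\tilde\mu}_1$ from $\hat\mu_2$, and $\hat\mu_0$ from $\hat\mu_1$, by the formulas above. Let $\hat\psi_k$ be the average over fold $k$ of

$$
\hat\varphi=\hat\gamma_2(Y-\hat\mu_2)+\hat\gamma_1(\hat{\tilde\mu}_1-\hat\mu_1)+\hat\mu_0 .
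$$

The estimator of $\psi^\ell_{\mathbf z}$ is $\hat\psi=J^{-1}\sum_k\hat\psi_k$. For $\psi^u_{\mathbf z}$, replace $Y$ by $Y-1$ throughout and add $1$.

**Proposition 3** (Error rates). *Suppose the fitted functions are uniformly bounded. For either endpoint $\psi\in\{\psi^\ell_{\mathbf z},\psi^u_{\mathbf z}\}$,*

$$
\hat\psi-\psi=\frac1J\sum_{k=1}^J(\xi_k+\Delta_k),\qquad \mathbb E[\xi_k]=0,\qquad \xi_k=O_P(n^{-1/2}),
$$

*where, with the functions fitted for fold $k$,*

$$
|\Delta_k|\le\|\hat\gamma_2-\gamma_2\|\,\|\hat\mu_2-\mu_2\|+\|\hat\gamma_1-\gamma_1\|\,\|\hat\mu_1-\hat{\tilde\mu}_1\|.\tag{3}
$$

*In (3), $\hat{\tilde\mu}_1$ may be replaced by its conditional mean given $\mathbf B$. If $\hat\gamma_2=\bar\pi_{\mathbf U}\hat\gamma_1$, as in [2], then*

$$
\Delta_k=\mathbb E[(\hat\gamma_1-\gamma_1)(\mu_1-\hat\mu_1)],\tag{4}
$$

*with the fitted functions held fixed in the expectation.*

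The expansion with (3) is [2, Prop. 8], without its consistency hypothesis. When $\hat\gamma_2=\bar\pi_{\mathbf U}\hat\gamma_1$, the right side of (3) vanishes if $\hat\gamma_1=\gamma_1$, or if both $\hat\mu_2=\mu_2$ and $\hat\mu_1=\hat{\tilde\mu}_1$. This gives the unbiasedness result [2, Prop. 9]. For finitely many $\mathbf z$, the rates pass to the maximum and minimum, since $|\max a_{\mathbf z}-\max b_{\mathbf z}|\le\max|a_{\mathbf z}-b_{\mathbf z}|$.

**Remark** (One regression suffices). For consistent fits, the last norm in (3) tends to $\|\mu_1-\tilde\mu_1\|$, which is usually positive. Identity (4) avoids this term and gives error $O_P(n^{-1/2})$ when $\hat\gamma_1$ and $\hat\mu_1$ converge at rate $n^{-1/4}$. In fact, when $\hat\gamma_2=\bar\pi_{\mathbf U}\hat\gamma_1$, the score reduces to $\hat\gamma_1(\bar\pi_{\mathbf U}Y-\hat\mu_1)+\hat\mu_0$. This is the usual augmented inverse probability weighted score [10] for the outcome $\bar\pi_{\mathbf U}Y$.

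## 5 Conclusions

Accepted treatments and instruments play the same role in Alg. 1: together they are separated from the outcome once the edges out of $\mathbf R$ are removed. The bounds follow by discarding nonnegative terms from a sum, and the argument shows where the non-descendant condition enters. The error of the estimator is found by comparing its score with the same score at the true weights.

## References

[1] A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1997.

[2] A. Bellot and S. Chiappa. Towards estimating bounds on the effect of policies under unobserved confounding. *Advances in Neural Information Processing Systems* 37, 2024.

[3] U. Byambadalai. Identification and inference for welfare gains without unconfoundedness. arXiv:2207.04314, 2022.

[4] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, 2018.

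[5] N. Finkelstein and I. Shpitser. Deriving bounds and inequality constraints using logical relations among counterfactuals. *Uncertainty in Artificial Intelligence*, PMLR 124, 2020.

[6] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review* 80, 1990.

[7] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

[8] T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs): a unification of the counterfactual and graphical approaches to causality. CSSS Working Paper 128, University of Washington, 2013.

[9] J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

[10] J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 1994.

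[11] A. Rotnitzky, E. Smucler and J. M. Robins. Characterization of parameters with a mixed bias property. *Biometrika* 108, 2021.

[12] B. van der Zander, M. Liśkiewicz and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 2019.

# Appendix

## A Conventions and Related Work

### A.1 Conventions

The printed line 6 of [2, Alg. 1] never returns a rejected treatment to $\mathbf S$, whereas the worked run in [2, Example 5] does. We follow the worked run, which also takes $\mathbf T$ to be the treatments that pass their test. It does not show whether accepted treatments return to $\mathbf S$. Our proofs apply unchanged to either choice, because they use only $\mathbf R\setminus(\mathbf T\cup X)\subseteq\mathbf S\subseteq\mathbf R\setminus X$.

Rejected treatments must be returned, even under (2). Let $X_1,X_2,X_3$ all point to $Y$, with $M\to X_2$ and $X_1\leftrightarrow M\leftrightarrow Y$. In this order, the printed loop accepts $X_1$, rejects $X_2$, and accepts $X_3$ with $\mathbf W=\{M\}$. For independent fair bits $a,b$, take $X_1=a$, $M=ab$, $Y=b$ and $X_2=X_3=1$. For the policy that sets every treatment to $1$, both bounds are then $1/4$, while the true value is $1/2$.

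### A.2 Related Work

**Partial identification.** The algorithm and its bounds are due to Bellot and Chiappa [2]. Discarding the unobserved part of a counterfactual mean is the idea behind the natural bounds [6, 9]. The closest earlier argument is that of Finkelstein and Shpitser [5, Props. 2 and 4, Cor. 2]. They use inclusions between counterfactual events to bound an atomic effect when an intervention on some of the treatments is identified. Inequality (6) below is a weighted form of that reasoning. Their results do not supply the separation in Prop. 1, which is what connects the tests of Alg. 1 to its weights.

The model $\mathbf V^{\mathbf r}$ is the node-splitting construction of [8], and (5) is the standard expression for the value of a random dynamic regime. Condition (2) is the analogue of the non-descendant clause in Pearl's back-door criterion [7]. Truncating and rerouting open walks is a standard technique; see [12].

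**Causal effect estimation.** Augmented weighting goes back to [10], and cross-fitting is developed in [4]. Identity (4) is an instance of the mixed bias property [11]. Byambadalai [3] uses orthogonal moments for bounds on welfare gains with one binary treatment. Our observation is that the nested estimator of [2] yields to the same short calculation as these one-regression estimators.

## B Proofs

### B.1 Proofs for Sec. 3

**Prop. 1 restated.** *$(Y\perp\!\!\!\perp_d\mathbf T\cup\mathbf Z\mid\mathbf L)$ in $\mathcal H:=\mathcal G_{\underline{\mathbf R}}$.*

*Proof.* Let $\mathbf A=An(\mathbf C\cup Y)$ in $\mathcal H$. We read two facts from the algorithm.

(i) Every successful test conditions on a subset of $\mathbf L\cup\mathbf Z\cup\mathbf R$. In step 2 this subset contains $\mathbf L$. In step 1 it contains $\mathbf L\cap\mathbf A$, because a directed path to $\mathbf C\cup Y$ in $\mathcal H$ avoids $\mathbf R$ and so survives in $\mathcal G_{\overline{\mathbf S}\underline X}$.

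(ii) A vertex of $\mathbf W_X\setminus\mathbf A$ is an ancestor in $\mathcal H$ of a treatment accepted before $X$. Indeed, its directed path to $\mathbf C\cup Y$ in $\mathcal G_{\overline{\mathbf S}\underline X}$ must meet $\mathbf R$. The first member of $\mathbf R$ on it has an incoming and an outgoing edge, so it is not in $\mathbf S\cup X$.

Now suppose that a walk in $\mathcal H$ from $Y$ to $\mathbf T\cup\mathbf Z$ is open given $\mathbf L$. Stop it at its first vertex $V$ in $\mathbf T\cup\mathbf Z$. Its interior avoids $\mathbf R$, since such a vertex would be a collider outside $\mathbf L$. The walk therefore lies in the graph in which $V$ was tested, and by (i) no successful test conditions on any of its non-colliders. If $V\in\mathbf Z$, or if all colliders lie in $\mathbf A$, then (i) shows that the walk is open in the test of $V$, a contradiction.

Otherwise let $M$ be the first collider outside $\mathbf A$. Then $M\in\mathbf W$, so by (ii) it has a descendant in $\mathcal H$ that belongs to $\mathbf T$. Let $X$ be the earliest accepted such descendant. Follow the walk to $M$, and then follow a directed path of $\mathcal H$ to $X$. The interior of this new walk again avoids $\mathbf R$, and its colliders all lie in $\mathbf L\cap\mathbf A$.

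The vertices of the directed path, including $M$, lie outside $\mathbf A$ and hence outside $\mathbf C$. By (ii) and the choice of $X$, none lies in $\mathbf W_{X'}$ for an $X'$ accepted up to and including $X$. So the new walk is open in the test of $X$, again a contradiction. $\square$

**Prop. 2 restated.** *(a) $\mathbb E[Y\gamma^*]\le\mathbb E_{P_\pi}[Y]\le1-\mathbb E[(1-Y)\gamma^*]$, and the same holds for $\gamma$ if $\gamma\le\gamma^*$. (b) Under (2), $\gamma=\gamma^*$.*

*Proof.* (a) Put

$$
F_{\mathbf r}=Y^{\mathbf r}\,\bar\pi_{\mathbf R}(\mathbf r\mid\mathbf C^{\mathbf r}),\qquad
I_{\mathbf r}=\mathbb 1\{\mathbf T^{\mathbf r}=\mathbf t,\ \mathbf Z^{\mathbf r}=\mathbf z\}.
$$

Fix the exogenous variables and run the policy along the ancestors of $Y$ in $\mathcal G_\pi$. The treatments among them are exactly $\mathbf R$. As long as the draws agree with $\mathbf r$, every other variable $V$ among them takes the value $V^{\mathbf r}$. So the policy draws $\mathbf r$ with probability $\bar\pi_{\mathbf R}(\mathbf r\mid\mathbf C^{\mathbf r})$, and the outcome is then $Y^{\mathbf r}$. Hence

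$$
\mathbb E_{P_\pi}[Y]=\sum_{\mathbf r}\mathbb E[F_{\mathbf r}].\tag{5}
$$

By (1), $Y\gamma^*$ is the term $\mathbf r=\mathbf R$ of the following nonnegative sum:

$$
Y\gamma^*\ \le\ \sum_{\mathbf r}F_{\mathbf r}\,\frac{I_{\mathbf r}}{q_{\mathbf r}(\mathbf L^{\mathbf r})}.\tag{6}
$$

Prop. 1 gives $\mathbb E[I_{\mathbf r}\mid Y^{\mathbf r},\mathbf L^{\mathbf r}]=q_{\mathbf r}(\mathbf L^{\mathbf r})$. Also $F_{\mathbf r}$ is a function of $(Y^{\mathbf r},\mathbf L^{\mathbf r})$, because $\mathbf C\subseteq\mathbf L$. The $\mathbf r$-th term of (6) therefore has mean at most $\mathbb E[F_{\mathbf r}]$, and (5) yields $\mathbb E[Y\gamma^*]\le\mathbb E_{P_\pi}[Y]$. The same argument for $1-Y$ gives the upper bound. Since $Y$ and $1-Y$ are nonnegative, both inequalities persist when the weight is decreased.

(b) The first half of (2) gives $\mathbf L^{\mathbf r}=\mathbf L$. By the second half, the only members of $\mathbf R$ in $An(\mathbf T\cup\mathbf Z)$ are those of $\mathbf T$. If either $\mathbf T=\mathbf t$ or $\mathbf T^{\mathbf r}=\mathbf t$, induction along the causal order then shows that $\mathbf V$ and $\mathbf V^{\mathbf r}$ agree on $An(\mathbf T\cup\mathbf Z)$. Thus $I_{\mathbf r}=\mathbb 1\{\mathbf T=\mathbf t,\mathbf Z=\mathbf z\}$, and $q_{\mathbf r}(\mathbf L)=P(\mathbf t,\mathbf z\mid\mathbf L)$. $\square$

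### B.2 Proof for Sec. 4

**Prop. 3 restated.** *For bounded fits, $\hat\psi_k-\psi=\xi_k+\Delta_k$, where $\xi_k$ is centered and $O_P(n^{-1/2})$, and $\Delta_k$ satisfies both forms of (3). If $\hat\gamma_2=\bar\pi_{\mathbf U}\hat\gamma_1$, then (4) holds.*

*Proof.* We use only $|Y|\le1$, so the argument covers both endpoints. Condition on the data outside fold $k$, and put $\xi_k=\hat\psi_k-\mathbb E[\hat\varphi]$ and $\Delta_k=\mathbb E[\hat\varphi]-\psi$. The variable $\xi_k$ is an average of independent, centered, uniformly bounded terms. Its variance is $O(1/n)$, so $\xi_k=O_P(n^{-1/2})$.

Let $\varphi$ be $\hat\varphi$ with the true weights $\gamma_1,\gamma_2$ in place of the fitted ones. Since $\gamma_2\hat\mu_2=\gamma_1\hat{\tilde\mu}_1$ pointwise,

$$
\varphi=\gamma Y-\gamma_1\hat\mu_1+\hat\mu_0 .
$$

Summing over the values of $(\mathbf T,\mathbf Z)$ gives $\mathbb E[\gamma_1\hat\mu_1\mid\mathbf L]=\hat\mu_0$, so $\mathbb E[\varphi]=\psi$. Therefore

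$$
\Delta_k=\mathbb E[\hat\varphi-\varphi]
=\mathbb E[(\hat\gamma_2-\gamma_2)(Y-\hat\mu_2)]+\mathbb E[(\hat\gamma_1-\gamma_1)(\hat{\tilde\mu}_1-\hat\mu_1)].\tag{7}
$$

Conditioning on $(\mathbf U,\mathbf B)$ replaces $Y$ by $\mu_2$ in the first term, and Cauchy–Schwarz gives (3). Conditioning the second term on $\mathbf B$ beforehand gives the stated variant.

If $\hat\gamma_2=\bar\pi_{\mathbf U}\hat\gamma_1$, the two terms of (7) add up to $\mathbb E[(\hat\gamma_1-\gamma_1)(\bar\pi_{\mathbf U}Y-\hat\mu_1)]$. Since $\mathbb E[\bar\pi_{\mathbf U}Y\mid\mathbf B]=\mu_1$, this is (4). $\square$
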